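# An Area Law for Supersmooth Testing on the Sphere with Several Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test the uniformity of a density on the sphere, against analytic alternatives, from the samples of $m$ instruments. Each instrument perturbs the data by its own anisotropic random rotation, supersmooth of order $s$. For axially symmetric errors and every $s\ne1$, we determine the exponent of the minimax separation rate and attain it with a data driven test. Each instrument resolves a zone on a sphere of frequencies. If $s<1$, the zones must cover that sphere, as in Euclidean deconvolution. If $s>1$ and no two axes are parallel, it is enough that their areas add up to the area of the sphere, however much they overlap. Thus Gaussian rotations about $m$ different axes, with standard deviations $\sigma_j$, act like one Gaussian error with $1/\sigma=\sum_j1/\sigma_j$, whatever the angles between the axes. The proof rests on an uncertainty principle for spherical harmonics. We also treat errors without symmetry, and errors composed in series.

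*Keywords:* Spherical deconvolution, multichannel deconvolution, minimax testing, supersmooth error, uncertainty principle, Wronskian.

*MSC 2020.* Primary 62G10, secondary 62H11, 33C55.

## 1 Introduction

This paper is about testing whether directions are uniformly distributed when they are recorded by several imperfect instruments. We observe

$$Y_{ij}=W_{ij}X_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,m.\tag{1}$$

The $X_{ij}$ have a common unknown density $f$ on $\mathbb S^2$, the rotations $W_{ij}$ have a known law $h_j$ on $\mathbb{SO}(3)$, and all these variables are independent. The number $m$ is fixed and $N\to\infty$.

Kim, Koo and Pham Ngoc (2016) studied the case $m=1$ with supersmooth errors and analytic alternatives. At degree $k$ the error acts by a matrix of size $2k+1$, and they assume that all its singular values equal $\exp(-qk^s)$ up to powers of $k$. The constant $q$ then enters the exponent of the separation rate. Their assumption fails as soon as a Gaussian error is larger about one axis than about another. Yet this is a natural situation, since instruments at different sites have different verticals. What replaces $q$ when such instruments are pooled?

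Euclidean deconvolution suggests an answer. Attach to instrument $j$ the set $Z_j(t)\subset\mathbb S^2$ of frequency directions that it attenuates no more than by $\exp(-tk^s)$. Every frequency must be seen by some instrument, so one expects $q$ to be the first $t$ at which these zones cover the sphere. For axially symmetric errors, we prove that this is right when $s<1$. When $s>1$, and in particular for Gaussian errors, $q$ is instead the first $t$ at which

$$\operatorname{area}Z_1(t)+\dots+\operatorname{area}Z_m(t)\ \ge\ \operatorname{area}\mathbb S^2,$$

provided only that no two axes are parallel. Tilting one of two identical anisotropic instruments by an arbitrarily small angle can therefore improve the rate by a power of $N$. Errors composed in series show the opposite effect. Independent Gaussian yaw, pitch and roll, each of variance $\sigma^2$, have the exponent of an isotropic Gaussian error of variance $3\sigma^2$ about each axis.

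Spherical deconvolution has been studied by Healy et al. (1998), Kim and Koo (2002), Kerkyacharian et al. (2011) and Delattre et al. (2012), and the testing problem by Lacour and Pham Ngoc (2014) and Kim et al. (2016). Their minimax results concern one error law whose singular values at each degree are of comparable size. For several channels on the circle, see De Canditiis and Pensky (2006), Pensky and Sapatinas (2009) and Benhaddou (2026). There the channels commute, and the pooled information at each frequency is a scalar. To our knowledge, rates for noncommuting supersmooth channels have not been obtained before.

Our problem is related to two matrix limit theorems in fixed dimension. Kato (1979) found the limit of $(A^p+B^p)^{1/p}$ as $p\to\infty$, and Audenaert and Hiai (2016) treated the corresponding products. Here the dimension grows, so we need a quantitative bound on the relative position of spectral subspaces. Pairs of spectral projections of spin operators were studied by Shabtai (2021). Ghassemi Tabrizi (2026) bounds the singular values of corner blocks of a Wigner matrix from below by a determinant. Determinants of size proportional to $k$ can cost $e^{-ck^2}$, which is the very scale of the Gaussian problem. Theorem 2 below costs only $e^{-Ck}$, for any number of axes. Its proof is a quantitative form of the method of counting zeros of a Wronskian, familiar from Brownawell and Masser (1986).

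Section 2 recalls the harmonic analysis we need, and Section 3 gives the assumptions and the test. The results are in Section 4 and examples are in Section 5. Section 6 proves the theorems, using lemmas proved in the Appendix.

## 2 Some preliminaries

The facts below are standard; see Vilenkin (1968, Chapter III).

Let $\mathcal E_k$ be the complex space of spherical harmonics of degree $k$, with the $L^2$ norm of surface measure. Its dimension is $d_k=2k+1$. Rotations act on it unitarily and irreducibly by $D_k(R)v=v\circ R^{-1}$. We use a real orthonormal basis $\phi_k=(\phi_{kl})_l$ to identify $\mathcal E_k$ with $\mathbb C^{d_k}$. Then $D_k(R)$ is a real matrix and

$$\|\phi_k(y)\|^2=d_k/(4\pi),\qquad y\in\mathbb S^2.\tag{2}$$

Write $\hat f_k=\int f\phi_k$, and $\hat h_k=\mathbb E D_k(W)$ when $W$ has law $h$. If $X$ has density $f$ and is independent of $W$, then $WX$ has density $g=\mathbb Ef(W^{-1}\cdot)$, and $\hat g_k=\hat h_k\hat f_k$. The law $h$ need not have a density.

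The rotation of angle $\alpha$ about $u\in\mathbb S^2$ acts as $\exp(-i\alpha J_u)$. The Hermitian operator $J_u$ is linear in $u$. It has orthonormal eigenvectors $e^u_l$ with eigenvalues $l=-k,\dots,k$, called *orders*. We write $\Pi^u_S$ for the orthogonal projection onto the span of $\{e_l^u:l\in S\}$, and $P_V$ for the orthogonal projection onto a subspace $V$. For $\xi,u\in\mathbb S^2$,

$$|\langle e^\xi_k,e^u_l\rangle|^2=\binom{2k}{k+l}\Big(\frac{1+\xi\cdot u}2\Big)^{k+l}\Big(\frac{1-\xi\cdot u}2\Big)^{k-l}.\tag{3}$$

We also use the polynomial model of $\mathcal E_k$. Put $n=2k\ge2$. Let $\mathcal P_n$ be the space of polynomials in $z$ of degree at most $n$, with orthonormal basis $\binom ni^{1/2}z^i$. There is a unitary identification of $\mathcal E_k$ with $\mathcal P_n$ under which

$$e^u_l\ \text{ is proportional to }\ (z-a)^{k+l}(z-a')^{k-l},\tag{4}$$

where $a,a'$ are the stereographic images of $u,-u$. For the polar axis, $e^u_l$ is proportional to $z^{k+l}$. The operator $d/dz$ is a complex linear combination of the $J_u$.

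For a polynomial $w$ of degree at most $D$, put $|w|_\rho=\max_{|z|=\rho}|w(z)|$. Then $|w|_1\le|w|_\rho\le\rho^D|w|_1$ for $\rho\ge1$, and $|w'|_1\le D|w|_1$. For $v\in\mathcal P_n$ we have $\|v\|\le|v|_1\le2^{n/2}\|v\|$. The Wronskian $\operatorname{Wr}(v_1,\dots,v_\nu)=\det(v_j^{(i-1)})$ therefore has degree at most $\nu n$ and satisfies

$$|\operatorname{Wr}(v_1,\dots,v_\nu)|_1\le(\nu n^\nu2^{n/2})^\nu\prod_j\|v_j\|.\tag{5}$$

Finally, $\mu$ denotes the uniform probability on $\mathbb S^2$. Under $\mu$, the variable $\xi\cdot u$ is uniform on $[-1,1]$. Constants $C$ may change from line to line.

## 3 Testing uniformity with several instruments

### 3.1 Model and assumptions

#### 3.1.1 Statistical model

Let $f^0=1/(4\pi)$. From the data (1) we test $f=f^0$ against the densities of a class $\mathcal F$ at distance at least $\varepsilon$ from $f^0$. The risk of a test $T$ is

$$R_N(T,\mathcal F,\varepsilon)=\mathbb P_{f^0}(T=1)+\sup\{\mathbb P_f(T=0):f\in\mathcal F,\ \|f-f^0\|_2\ge\varepsilon\}.$$

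#### 3.1.2 Analytic alternatives

We use the classes of Kim et al. (2016). For $p,r,Q>0$, the class $\mathcal A_{p,r}(Q)$ consists of the densities satisfying

$$\sum_{k\ge1}\exp(2pk^r)\|\hat f_k\|^2\le Q^2.$$

#### 3.1.3 Noise assumptions

Fix $s>0$, and let $\hat h_{jk}$ be the transform of $h_j$ at degree $k$.

**Assumption 1.** *Every $\hat h_{jk}$ is invertible. As $k\to\infty$, the empirical distribution of $-k^{-s}\log\sigma$, over the $d_k$ singular values $\sigma$ of $\hat h_{jk}$, converges weakly to a probability law with distribution function $F_j$.*

For the errors of Kim et al. (2016), this law is a point mass. We define

$$q_{\rm area}=\inf\Big\{t\ge0:\sum_{j=1}^mF_j(t)\ge1\Big\}.$$

If $h_j$ is invariant under conjugation by the rotations about an axis $u_j$, then $\hat h_{jk}$ commutes with $J_{u_j}$. This leads to our main setting.

**Assumption 2.** *For each $j$ there are an axis $u_j\in\mathbb S^2$ and a continuous function $\psi_j:[-1,1]\to[0,\infty)$ such that $\hat h_{jk}e_l^{u_j}=c_{jkl}e_l^{u_j}$, where $c_{jkl}\ne0$ and, uniformly in $l$,*

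$$|c_{jkl}|=\exp\{-k^s(\psi_j(l/k)+o(1))\}.$$

In this case the zones are $Z_j(t)=\{\xi:\psi_j(\xi\cdot u_j)\le t\}$, and Assumption 1 holds with $F_j(t)=\mu(Z_j(t))$. The first $t$ at which the zones cover the sphere is

$$q_{\rm cov}=\max_{\xi\in\mathbb S^2}\min_j\psi_j(\xi\cdot u_j).$$

Clearly $q_{\rm area}\le q_{\rm cov}$, and only $q_{\rm cov}$ depends on the axes.

### 3.2 Test procedure

The pooled information at degree $k$ and its least eigenvalue are

$$I_k=\sum_{j=1}^m\hat h_{jk}^*\hat h_{jk},\qquad\lambda_k=\lambda_{\min}(I_k).$$

We estimate $\hat f_k$ by least squares:

$$\hat f_k^N=I_k^{-1}\sum_j\hat h_{jk}^*\hat g_{jk}^N,\qquad\hat g_{jk}^N=\frac1N\sum_{i=1}^N\phi_k(Y_{ij}).$$

This estimator is unbiased. The linear map $(\hat g^N_{jk})_j\mapsto\hat f_k^N$ has norm $\lambda_k^{-1/2}$, so (2) gives

$$\mathbb E_f\|\hat f_k^N-\hat f_k\|^2\le\mathcal V_k:=\frac{md_k}{4\pi N\lambda_k}.\tag{6}$$

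Our test is

$$T_{\mathtt A}=\mathbb 1\Big(\max_{1\le k\le N}\|\hat f_k^N\|^2/\tau_k>1\Big),\qquad\tau_k=k^2\mathcal V_k\log N.$$

It does not use $p$, $r$ or $Q$.

## 4 Asymptotic results for analytic classes

There are three regimes, according to the ratio of $r$ and $s$. For $t>0$ put

$$\varepsilon_N(t)=\begin{cases}N^{-1/2}\exp\big\{t\big(\frac{\log N}{2p}\big)^{s/r}\big\},&s<r,\\[3pt] N^{-p/(2(p+t))},&s=r,\\[3pt] \exp\big\{-p\big(\frac{\log N}{2t}\big)^{r/s}\big\},&s>r.\end{cases}$$

A smaller $t$ means a faster rate. We call $t$

- *attained* if $R_N(T_{\mathtt A},\mathcal A_{p,r}(Q),\varepsilon_N(t))\to0$ for all $p,r,Q$;
- *unattainable* if $\inf_TR_N(T,\mathcal A_{p,r}(Q),\varepsilon_N(t))\to1$ for all $p,r,Q$.

We say that $q$ is the *testing exponent* if every $t>q$ is attained and every $t\in(0,q)$ is unattainable. For $r=s$, the minimax separation rate is then $N^{-p/(2(p+q))+o(1)}$. We do not determine the lower order factors.

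A standard argument reduces the problem to the study of $\lambda_k$.

**Lemma 1.** *Suppose that all $\lambda_k>0$, and put $q_k=-(\log\lambda_k)/(2k^s)$. Every positive $t<\liminf q_k$ is unattainable, and every $t>\limsup q_k$ is attained.*

### 4.1 Lower bounds for separation rates

**Theorem 1.** *(i) Under Assumption 1, every positive $t<q_{\rm area}$ is unattainable.*

*(ii) Under Assumption 2 with $s<1$, every positive $t<q_{\rm cov}$ is unattainable.*

### 4.2 Upper bounds

We begin with the uncertainty principle. A harmonic of degree $k$ is determined by its $2k+1$ coefficients about one axis. The next theorem says that these coefficients may be collected about several different axes, at the price of a bounded number of extra ones.

**Theorem 2.** *Let $m\ge2$, and suppose that the lines $\mathbb Ru_1,\dots,\mathbb Ru_m$ make pairwise angles at least $\theta\in(0,\pi/2]$. Let $S_1,\dots,S_m\subset\{-k,\dots,k\}$ have complements consisting of at most $B$ intervals of integers in total. If*

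$$\sum_j|S_j|\ge2k+1+2B^2,$$

*then, with $C$ depending only on $m$ and $B$,*

$$\max_j\|\Pi^{u_j}_{S_j}v\|\ge(\theta/4)^{Ck}\|v\|\qquad\text{for all }v\in\mathcal E_k.$$

**Remark 1.** The condition $\sum|S_j|\ge2k+1$ is necessary, by counting dimensions. An exponential loss is also necessary in general, as (3) shows for $v=e_k^\xi$. Some restriction on the shape of the $S_j$ is needed too. For even $k$, a zonal harmonic about one coordinate axis has no odd order about any of the three coordinate axes, although there are $3k$ such orders in total.

The main result follows.

**Theorem 3.** *Suppose that Assumption 2 holds.*

*(i) Every $t>q_{\rm cov}$ is attained. Hence, if $s<1$, the testing exponent is $q_{\rm cov}$.*

*(ii) If $s>1$ and no two axes are parallel, every $t>q_{\rm area}$ is attained. Hence the testing exponent is $q_{\rm area}$.*

The phenomenon does not depend on axial symmetry. Mounting instrument $j$ in a known orientation $R_j$ replaces $W_{ij}$ by $R_jW_{ij}R_j^{-1}$ and leaves $F_j$ unchanged.

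**Theorem 4.** *Suppose that Assumption 1 holds with $s>1$. Let $L=\lfloor1/(s-1)\rfloor$, suppose that $m>L$, and put*

$$q'=\inf\Big\{t:\sum_{j\le m-L}F_j(t)>1\ \text{ and }\ F_j(t)>0\text{ for all }j>m-L\Big\}.$$

*For Haar almost every $(R_1,\dots,R_m)$, every $t>q'$ is attained.*

For $s>2$ we have $L=0$. The testing exponent is then $q_{\rm area}$ for almost all orientations, with no symmetry assumption, whenever $\sum F_j(t)>1$ for all $t>q_{\rm area}$. For Gaussian errors $L=1$, so the upper and lower bounds differ by at most one instrument.

### 4.3 Errors in series

**Theorem 5.** *Consider one instrument whose error is a product $U_1\cdots U_M$ of independent rotations. Suppose that their laws satisfy Assumption 2 with $s>1$, that consecutive axes are not parallel, and that each $\psi_j$ attains its maximum only on a Lebesgue null set. Then the testing exponent is $\sum_j\max\psi_j$.*

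Commuting errors would give $\max_\xi\sum_j\psi_j(\xi\cdot u_j)$, which is in general smaller.

## 5 Illustration

### 5.1 Gaussian errors

The Gaussian law on $\mathbb{SO}(3)$ with covariance $\Sigma$ is the law at time one of the corresponding Brownian motion. With $J_1,J_2,J_3$ attached to the coordinate axes, its transform is

$$\hat h_k=\exp\Big(-\frac12\sum_{a,b}\Sigma_{ab}J_aJ_b\Big).$$

Suppose that the variance is $\beta$ about $u$ and $\alpha$ about the axes orthogonal to $u$. Since $\sum J_a^2=k(k+1)$, Assumption 2 holds with $s=2$ and $\psi(x)=\frac12\{\alpha(1-x^2)+\beta x^2\}$. For $m$ such instruments with $\beta\ge\alpha$ and pairwise nonparallel axes, Theorem 3 gives

$$q=\frac12\Big(\alpha+\frac{\beta-\alpha}{m^2}\Big).$$

If instrument $j$ simply rotates about $u_j$ by a $\mathcal N(0,\sigma_j^2)$ angle, then $F_j(t)=\min(1,\sqrt{2t}/\sigma_j)$, and

$$q=\frac12\Big(\sum_j\frac1{\sigma_j}\Big)^{-2}.$$

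Table 1 compares several designs. The angle between the axes enters our bounds through $(\theta/4)^{Ck}$. The gain is therefore guaranteed only at degrees $k$ large compared with $\sigma^{-2}\log(4/\theta)$, and we make no claim for moderate samples.

| Error (variance $\sigma^2$ about each active axis) | $q$ | Rate |
|---|---|---|
| Isotropic Gaussian, any number of instruments | $\sigma^2/2$ | $N^{-1/4}$ |
| One common axis, any number of instruments | $\sigma^2/2$ | $N^{-1/4}$ |
| One axis each, two instruments, nonparallel | $\sigma^2/8$ | $N^{-2/5}$ |
| One axis each, three instruments, pairwise nonparallel | $\sigma^2/18$ | $N^{-9/20}$ |
| One instrument, independent yaw, pitch and roll | $3\sigma^2/2$ | $N^{-1/8}$ |

Table 1: Minimax separation rates, up to $N^{o(1)}$, for $r=2$ and $p=\sigma^2/2$.

For general $\Sigma$, Assumption 1 holds with $F(t)=\mu\{\frac12\xi^\top\Sigma\xi\le t\}$. This is the usual classical limit of a spin, and it follows by taking moments. Indeed, the $J_a/k$ have norm one and commute up to $O(1/k)$, every polynomial is a combination of powers of linear forms, and $d_k^{-1}\operatorname{tr}(J_u/k)^i\to\int(\xi\cdot u)^id\mu$.

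For $m\ge3$ copies in almost any orientations, Theorems 1 and 4 give as lower and upper bounds the quantiles of $F$ of orders $1/m$ and $1/(m-1)$. We have not closed this gap when $\Sigma$ has three distinct eigenvalues.

### 5.2 Stable errors

Let $m\ge2$ instruments rotate about pairwise nonparallel axes by symmetric stable angles of index $s\le2$, so that $\psi_j(x)=|\sigma x|^s$. For $s>1$ the exponent is always $(\sigma/m)^s$.

For $s<1$ it depends on the axes. Jiang and Polyanskii (2017) proved that zones centred on great circles can cover the sphere only if their angular widths add up to at least $\pi$. Hence the best exponent is $(\sigma\sin\frac\pi{2m})^s$, reached by equally spaced coplanar axes. It is strictly larger than $(\sigma/m)^s$.

At $s=1$ we prove only the bounds $q_{\rm area}$ and $q_{\rm cov}$.

## 6 Proofs

By Lemma 1, each statistical statement follows from the corresponding bound on $q_k$.

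### Proof of Theorem 1

(i) Let $t<q_{\rm area}$. Let $V_j$ be spanned by the right singular vectors of $\hat h_{jk}$ with singular value at least $e^{-tk^s}$. Then

$$\limsup_k\sum_j\dim V_j/d_k\le\sum_jF_j(t)<1.$$

For large $k$, some unit vector is thus orthogonal to all the $V_j$. Hence $\lambda_k\le me^{-2tk^s}$, and $\liminf q_k\ge q_{\rm area}$.

(ii) Let $\xi$ realize the maximum defining $q_{\rm cov}$, and let $0<t<q_{\rm cov}$. Choose $\delta>0$ such that $\psi_j(x)\ge t$ whenever $|x-\xi\cdot u_j|\le\delta$. By (3) and Hoeffding's inequality, the orders with $|l/k-\xi\cdot u_j|>\delta$ carry at most $2e^{-\delta^2k}$ of the squared norm of $e_k^\xi$. Since $|c_{jkl}|\le1$,

$$\lambda_k\le\sum_j\|\hat h_{jk}e_k^\xi\|^2\le me^{-2(t-o(1))k^s}+2me^{-\delta^2k}.$$

As $s<1$, this gives $\liminf q_k\ge t$. □

### Proof of Theorem 2

We work in $\mathcal P_n$. After rotating the whole configuration, we may assume that the stereographic images $a_j,a_j'$ of $\pm u_j$ lie in a disc whose radius depends only on $m$. These $2m$ points are at mutual distance at least $\sin(\theta/2)\ge\theta/\pi$.

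Let $\|v\|=1$ and $\eta=\max_j\|\Pi^{u_j}_{S_j}v\|$. We may assume that $\eta<1$.

• *Construction of a Wronskian.* Put $v_j=v-\Pi^{u_j}_{S_j}v\ne0$. Split $v_j$ according to the intervals of the complement of $S_j$. Call the nonzero pieces $v_{j1},\dots,v_{jb_j}$, and let $H_j$ be their span. The pieces are orthogonal, so $H_j'=H_j\cap v_j^\perp$ has dimension $b_j-1$. It is orthogonal to $v$, because $H_j$ is orthogonal to $v-v_j$.

Let $y_2,\dots,y_\nu$ be an orthonormal basis of $H_1'+\dots+H_m'$, with $\nu=1$ if this space is zero. Then

$$\nu-1\le\sum_j(b_j-1),\qquad\nu\le\sum_jb_j\le B.\tag{7}$$

Define

$$w=\operatorname{Wr}(v,y_2,\dots,y_\nu),\qquad w_j=\operatorname{Wr}(v_j,y_2,\dots,y_\nu).$$

The family $v,y_2,\dots,y_\nu$ is orthonormal. Lemma 2(a) and (5) therefore give

$$|w|_1\ge e^{-Cn},\qquad|w-w_j|_1\le e^{Cn}\eta.\tag{8}$$

• *Counting zeros.* Since $\langle v_j,v\rangle=\|v_j\|^2>0$, the vectors $v_j,y_2,\dots,y_\nu$ are independent. Their span contains $H_j$. So $w_j$ is a constant multiple of the Wronskian of a basis that includes all the pieces $v_{j1},\dots,v_{jb_j}$.

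By (4), a piece with orders in an interval $[l,l']$ vanishes to order at least $k+l$ at $a_j$ and at least $k-l'$ at $a_j'$. The sum of these two numbers is $d_k$ minus the cardinality of the interval. In the column of this piece, differentiation lowers each order of vanishing by at most $\nu-1$. The intervals have total cardinality at most $d_k-|S_j|$, so

$$\operatorname{ord}_{a_j}w_j+\operatorname{ord}_{a_j'}w_j\ge(b_j-1)d_k+|S_j|-2b_j(\nu-1).$$

By (7), the sum over $j$ is at least

$$(\nu-1)d_k+\sum_j|S_j|-2B^2\ge\nu d_k>\nu n.$$

• *Conclusion.* All these Wronskians have degree at most $\nu n$. We apply Lemma 3 to the $2m$ points, using $w_j$ at both $a_j$ and $a'_j$. With (8), we obtain

$$e^{-Cn}\le|w|_1\le(C/\theta)^{\nu n+1}e^{Cn}\eta.$$

Since $\nu\le B$ and $4/\theta>2$, the theorem follows. □

### Proof of Theorem 3

If $\psi_j(l/k)\le t$ for all $l\in S_j$ and all $j$, then Assumption 2 gives

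$$I_k\ge e^{-2(t+o(1))k^s}\sum_j\Pi^{u_j}_{S_j}.\tag{9}$$

(i) Let $t>q_{\rm cov}$ and $\chi_j=(t-\psi_j)_+$. Then $\sum_j\chi_j(\xi\cdot u_j)\ge t-q_{\rm cov}$ for every $\xi$. Consider the Berezin–Toeplitz operators

$$K_j=d_k\int\chi_j(\xi\cdot u_j)\,\Pi^\xi_{\{k\}}\,d\mu(\xi).$$

By Schur's lemma, $d_k\int\Pi^\xi_{\{k\}}d\mu$ is the identity. Hence $\sum_jK_j\ge(t-q_{\rm cov})\operatorname{Id}$.

The operator $K_j$ commutes with the rotations about $u_j$, so it is diagonal in the basis $(e_l^{u_j})$. By (3), its entry at $l$ is $\mathbb E\chi_j(2U-1)$, where $U$ has the Beta$(k+l+1,k-l+1)$ law. The variable $2U-1$ has mean $l/(k+1)$ and variance $O(1/k)$. The entry is therefore $\chi_j(l/k)+o(1)$, uniformly in $l$.

With $S_j=\{l:\psi_j(l/k)<t\}$ we get $K_j\le t\,\Pi^{u_j}_{S_j}+o(1)\operatorname{Id}$. Thus $\sum_j\Pi^{u_j}_{S_j}$ is bounded below by a positive constant for large $k$, and (9) gives $\limsup q_k\le t$.

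(ii) Let $t>q_{\rm area}$. If $\max\psi_j\le t$ for some $j$, that instrument alone gives $\limsup q_k\le t$. Suppose then that $\max\psi_j>t$ for all $j$.

By right continuity, $\sum_jF_j(q_{\rm area})\ge1$. In particular, $\min\psi_j\le q_{\rm area}$ for some $j$, and for this $j$ the open set $\{q_{\rm area}<\psi_j<t\}$ is nonempty. It follows that the open sets $\{\psi_j<t\}$, $j=1,\dots,m$, have total length greater than $2$. They contain finite unions of intervals $A_j$ whose total length is still greater than $2$.

Put $S_j=\{l:l/k\in A_j\}$. The number of intervals in the complements is bounded in $k$, while $\sum|S_j|-d_k\to\infty$. Theorem 2 gives $\sum_j\Pi^{u_j}_{S_j}\ge e^{-Ck}\operatorname{Id}$ for large $k$. By (9),

$$\lambda_k\ge\exp\{-2(t+o(1))k^s-Ck\}.$$

Since $s>1$, we conclude that $\limsup q_k\le t$. □

### Proof of Theorem 4

Take the $R_j$ independent with Haar distribution, and fix a rational $t>q'$. Let $V_j$ be spanned by the right singular vectors of the unrotated $\hat h_{jk}$ with singular value greater than $e^{-tk^s}$. For some $c>0$ and all large $k$,

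$$\sum_{j\le m-L}\dim V_j\ge(1+c)d_k,\qquad\dim V_j\ge cd_k\quad(j>m-L).\tag{10}$$

The rotated instruments satisfy $I_k\ge e^{-2tk^s}\sum_jP_{D_k(R_j)V_j}$.

Choose $\gamma\in(1,s)$ with $(L+1)(\gamma-1)>1$, and let $\delta_k,\beta_k$ be as in Lemma 5. Starting from $G_0=\mathcal E_k$, apply that lemma successively to $G_{j-1}$, $V_j$ and $R_j$, conditionally on $R_1,\dots,R_{j-1}$. Call the resulting subspace $G_j$, and put $n_j=\dim G_j$. With probability at least $1-m/k^2$, we have for all $j$

$$n_j\le\max\{\delta_kn_{j-1},\ n_{j-1}-(1-\delta_k)\dim V_j\}$$

and, by induction on $j$,

$$\sum_{i\le j}P_{D_k(R_i)V_i}\ge\beta_k^jP_{G_j^\perp}.$$

For large $k$, the first condition in (10) gives $n_{m-L}\le\delta_kd_k$. The second then gives $n_m\le\delta_k^{L+1}d_k<1$. So $G_m=0$, and

$$\lambda_k\ge8^{-m}\exp(-2tk^s-2mk^\gamma).$$

By the Borel–Cantelli lemma, $\limsup q_k\le t$ almost surely. It remains to intersect these events over the rational $t>q'$. □

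### Proof of Theorem 5

Let $\hat h_{jk}$ now be the transform of the law of $U_j$, and let $\bar\psi_j=\max\psi_j$. We have

$$\lambda_k^{-1/2}=\|\hat h_{Mk}^{-1}\cdots\hat h_{1k}^{-1}\|_{\rm op},$$

so $\limsup q_k\le\sum\bar\psi_j$.

For the converse, fix $\eta>0$. Put $\eta_M=\eta$, and choose an interval $A_M$ of positive length on which $\psi_M\ge\bar\psi_M-\eta_M$. For $j=M-1,\dots,1$, choose in turn:

- a finite union $O_j$ of relatively open intervals that contains $\{\psi_j=\bar\psi_j\}$ and has smaller total length than $A_{j+1}$;
- a number $\eta_j\in(0,\eta]$ such that $\psi_j\le\bar\psi_j-2\eta_j$ outside $O_j$;
- an interval $A_j$ of positive length on which $\psi_j\ge\bar\psi_j-\eta_j$.

Write $\Pi_j(A)$ for the projection onto the orders $l$ about $u_j$ with $l/k\in A$. Take a unit vector $v_0$ in the range of $\Pi_1(A_1)$, and put $v_j=\hat h_{jk}^{-1}v_{j-1}$. We claim that, for large $k$,

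$$\|\Pi_j(A_j)v_{j-1}\|\ge e^{-Ck}\|v_{j-1}\|.\tag{11}$$

This is clear for $j=1$. If it holds for $j$, then, because $s>1$,

$$\|v_j\|\ge e^{(\bar\psi_j-\eta_j-o(1))k^s}\|v_{j-1}\|.\tag{12}$$

For $j<M$ it follows that

$$\|\Pi_j(O_j^c)v_j\|\le e^{(\bar\psi_j-2\eta_j+o(1))k^s}\|v_{j-1}\|\le e^{-(\eta_j-o(1))k^s}\|v_j\|.$$

The lengths of $O_j^c$ and $A_{j+1}$ add up to more than $2$. By Theorem 2 for the axes $u_j$ and $u_{j+1}$, one of $\|\Pi_j(O_j^c)v_j\|$ and $\|\Pi_{j+1}(A_{j+1})v_j\|$ is at least $e^{-Ck}\|v_j\|$. For large $k$ it cannot be the first. This proves (11) for $j+1$.

Multiplying the inequalities (12) gives $\liminf q_k\ge\sum\bar\psi_j-M\eta$. Let $\eta\to0$. □

## 7 Appendix

### Proof of Lemma 1

Write $\varepsilon=\varepsilon_N(t)$ and $\kappa=(p^{-1}\log(1/\varepsilon))^{1/r}$. Direct substitution in each of the three regimes gives

$$N\varepsilon^2=\exp\{(2t+o(1))\kappa^s\},\qquad\log\log N=o(\kappa^s).\tag{13}$$

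• Suppose that $t<\liminf q_k$. Let $k$ be the largest integer with $\varepsilon e^{pk^r}\le Q$, so that $k\sim\kappa$. Since $I_k$ is real and symmetric, it has a real unit eigenvector $v$ for $\lambda_k$. Put $f^1=f^0+\varepsilon v$. By (2), $\varepsilon\|v\|_\infty\to0$. Hence $f^1\in\mathcal A_{p,r}(Q)$ for large $N$, and $\|f^1-f^0\|_2=\varepsilon$. By independence and (13),

$$1+\chi^2(\mathbb P_{f^1},\mathbb P_{f^0})=\prod_j\big(1+4\pi\varepsilon^2\|\hat h_{jk}v\|^2\big)^N\le\exp(4\pi N\varepsilon^2\lambda_k)\to1.$$

Every test has risk at least $1-\sqrt{\chi^2}$, so $t$ is unattainable.

• Suppose that $\limsup q_k<t'<t$. By (6) and Markov's inequality, the error of the first kind is at most $\sum_k1/(k^2\log N)\to0$.

Define $K$ by $Q^2e^{-2pK^r}=\varepsilon^2/2$. Then $K\sim\kappa$, and $K\le N$ for large $N$. Every $f$ in the alternative satisfies $\sum_{1\le k\le K}\|\hat f_k\|^2\ge\varepsilon^2/2$, whereas (13) gives

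$$\sum_{1\le k\le K}\tau_k\le CN^{-1}e^{2t'K^s}\log N=o(\varepsilon^2).$$

So, for $N$ large independently of $f$, some $k\le K$ has $\|\hat f_k\|^2\ge4\tau_k$. Acceptance then forces $\|\hat f_k^N-\hat f_k\|^2\ge\tau_k$, which has probability at most $1/\log N$. □

The next lemma says that orthonormal polynomials cannot have a very small Wronskian. Part (b) is a quantitative use of the classical factorization of a differential operator by Wronskians, as in Pólya (1922). Exact formulas relating a space of polynomials to its Wronskian are given by Karp and Purbhoo (2023); we do not need them.

**Lemma 2.** *Let $v_1,\dots,v_\nu\in\mathcal P_n$ be orthonormal, with $n\ge2$. Then $|\operatorname{Wr}(v_1,\dots,v_\nu)|_1$ is at least*

*(a) $e^{-C_\nu n}$, where $C_\nu$ depends only on $\nu$;*

*(b) $n^{-C\nu n}$, where $C$ is absolute.*

*Proof.* Put $w_0=1$, $w_i=\operatorname{Wr}(v_1,\dots,v_i)$ and $\mathcal L_iv=\operatorname{Wr}(v_1,\dots,v_{i-1},v)$. The $w_i$ are nonzero polynomials. Jacobi's identity for Wronskians reads

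$$\Big(\frac{\mathcal L_iv}{w_i}\Big)'=\frac{w_{i-1}\,\mathcal L_{i+1}v}{w_i^2}.\tag{14}$$

(a) We first record a minimum modulus bound. If $w\neq0$ has degree at most $D$ and zeros $z_i$, then

$$\min_{|z|=\rho}|w(z)|\ge|w|_1\prod_i\frac{\big||z_i|-\rho\big|}{1+|z_i|}.$$

The integral over $\rho\in[1,2]$ of the logarithm of each factor is bounded below by an absolute constant. So there is $\rho\in[1,2]$ with $|w|\ge e^{-CD}|w|_1$ on the circle $|z|=\rho$.

We now argue by induction on $\nu$. The case $\nu=1$ is $|v_1|_1\ge1$. For $\nu\ge2$, the induction hypothesis gives a circle of radius $\rho\in[1,2]$ on which $|w_{\nu-1}|\ge e^{-Cn}$, where $C$ may depend on $\nu$. Integrate (14), with $i=\nu-1$ and $v=v_\nu$, along arcs of this circle. For some $c\in\mathbb C$, we get on the whole circle

$$|\mathcal L_{\nu-1}v_\nu/w_{\nu-1}-c|\le e^{Cn}|w_\nu|_1.$$

Multiplying by $w_{\nu-1}$ and using (5) gives

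$$|\operatorname{Wr}(v_1,\dots,v_{\nu-2},v_\nu-cv_{\nu-1})|_1\le e^{Cn}|w_\nu|_1.$$

The vector $v_\nu-cv_{\nu-1}$ has norm at least one and is orthogonal to $v_1,\dots,v_{\nu-2}$. By induction, the left side is at least $e^{-C_{\nu-1}n}$. This proves (a).

(b) The polynomials $w_1,\dots,w_\nu$ have fewer than $\Lambda=(n+1)^3$ zeros in total. By comparing areas, some $z_0$ in the unit disc is at distance at least $\Lambda^{-1/2}$ from all of them. Let $\Delta$ be the closed disc of radius $\rho=\Lambda^{-2}$ about $z_0$. On $\Delta$, each $|w_i(z)/w_i(z_0)|$ lies between $(1-\Lambda^{-3/2})^\Lambda\ge1/2$ and $(1+\Lambda^{-3/2})^\Lambda\le2$.

Fix $j\le\nu$. Since $w_{j-1}(z_0)\ne0$, some $v\in v_j+\operatorname{span}(v_1,\dots,v_{j-1})$ vanishes to order at least $j-1$ at $z_0$. Then $\mathcal L_iv(z_0)=0$ for $i<j$, and $\mathcal L_jv=w_j$.

Put $\alpha_i=\max_\Delta|\mathcal L_iv/w_{i-1}|$. Integrating (14) from $z_0$ gives $\alpha_i\le16\rho\,\alpha_{i+1}\le\alpha_{i+1}$ for $i<j$. Hence

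$$\max_\Delta|v|=\alpha_1\le\alpha_j\le4|w_j(z_0)/w_{j-1}(z_0)|.$$

On the other hand, $1\le\|v\|\le|v|_1\le(2/\rho)^n\max_\Delta|v|$. Therefore $|w_j(z_0)/w_{j-1}(z_0)|\ge n^{-Cn}$. Multiplying over $j$ proves (b). □

**Lemma 3.** *Let $z_1,\dots,z_M$ lie in the disc $|z|\le\rho$ and be at mutual distance at least $2\delta$, where $0<\delta\le1$. Let $w,w_1,\dots,w_M$ be polynomials of degree at most $D$. Suppose that $w_j$ vanishes to order at least $o_j\ge0$ at $z_j$, and that $\sum o_j>D$. Then, with $C$ depending only on $M$ and $\rho$,*

$$|w|_1\le(C/\delta)^{D+1}\max_j|w-w_j|_1.$$

*Proof.* Lower the $o_j$ so that their sum is $D+1$, and put $\Omega(z)=\prod(z-z_j)^{o_j}$. The rational function $w/\Omega$ is the sum of its principal parts, and $w_j/\Omega$ is holomorphic on $|z-z_j|\le\delta$. So, for $|z|=\rho+2$,

$$\frac{w(z)}{\Omega(z)}=\sum_j\frac1{2\pi i}\oint_{|\zeta-z_j|=\delta}\frac{(w-w_j)(\zeta)}{\Omega(\zeta)(z-\zeta)}\,d\zeta.$$

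Here $|\Omega(\zeta)|\ge\delta^{D+1}$, $|\Omega(z)|\le(2\rho+2)^{D+1}$, $|z-\zeta|\ge1$ and $|(w-w_j)(\zeta)|\le(\rho+1)^D|w-w_j|_1$. The lemma follows, since $|w|_1\le|w|_{\rho+2}$. □

The last two lemmas are used only for Theorem 4. We need the following case of the Turán inequality of Nazarov (1993). There is an absolute constant $A$ such that, for every trigonometric polynomial $\Gamma$ of degree at most $D$ and every subset $H$ of the circle with normalized measure $|H|>0$,

$$\sup|\Gamma|\le(A/|H|)^{2D}\sup_H|\Gamma|.\tag{15}$$

**Lemma 4.** *Let $k\ge2$, let $(v_i)$ and $(y_i)$ be orthonormal families of $\nu\ge1$ vectors in $\mathcal E_k$, and put $\Gamma(R)=\det(\langle D_k(R)v_i,y_j\rangle)$. If $R$ has Haar distribution, then $|\Gamma(R)|\ge k^{-C\nu k}$ with probability at least $1-k^{-2}$, where $C$ is absolute.*

*Proof.* The function $\Gamma$ is the matrix coefficient of the representation $\bigwedge^\nu\mathcal P_n$ at the unit vectors $\omega=\bigwedge v_i$ and $\omega'=\bigwedge y_i$. The lowest weight of this representation is $-D$, where $D=\nu(n+1-\nu)/2\le\nu k$. Its weight space is spanned by $\omega_0=1\wedge z\wedge\dots\wedge z^{\nu-1}$. So $\omega_0$ generates an irreducible subspace $E$ of dimension $2D+1$, and $E^\perp$ contains no copy of $E$.

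The Wronskian is a linear map on $\bigwedge^\nu\mathcal P_n$. Its value at $0$ is a multiple of the inner product with $\omega_0$, and so vanishes on $E^\perp$. The derivation induced by $d/dz$ preserves $E^\perp$ and corresponds to differentiating the Wronskian. Hence the Wronskian vanishes identically on $E^\perp$.

By (5), applied to an orthonormal basis of at most $2^{n+1}$ wedge products, the Wronskian has norm at most $n^{C\nu n}$ as a map into polynomials with the norm $|\cdot|_1$. Lemma 2(b) now shows that $\|P_E\omega\|$ and $\|P_E\omega'\|$ are at least $n^{-C\nu n}$. By Schur orthogonality,

$$\sup|\Gamma|^2\ge\int|\Gamma|^2dR\ge\frac{\|P_E\omega\|^2\|P_E\omega'\|^2}{2D+1}\ge n^{-C\nu n}.$$

In the Euler angles, extended to the three-dimensional torus, $\Gamma$ is a trigonometric polynomial of degree at most $D$ in each variable. Start from a point where $|\Gamma|$ is maximal, and apply (15) to one variable at a time. By Fubini's theorem, $|\Gamma|\ge(\eta/A)^{6D}\sup|\Gamma|$ outside a set of normalized measure at most $3\eta$. Haar measure is the image of a measure with density at most $\pi/2$ on this torus. Take $\eta=1/(5k^2)$. □

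**Lemma 5.** *Let $k\ge2$ and $\gamma>1$. Put $\beta_k=e^{-2k^\gamma}/8$ and $\delta_k=Ck^{1-\gamma}\log k$, with $C$ as in Lemma 4. Let $G,V$ be subspaces of $\mathcal E_k$, and let $R$ have Haar distribution. Let $G'$ be the spectral subspace of $P_{G^\perp}+P_{D_k(R)V}$ for the eigenvalues below $\beta_k$, so that*

$$P_{G^\perp}+P_{D_k(R)V}\ge\beta_kP_{G'^\perp}.$$

*With probability at least $1-k^{-2}$,*

$$\dim G'\le\dim G-(1-\delta_k)\min(\dim G,\dim V).$$

*Proof.* Write $P=P_{D_k(R)V}$ and $\nu=\min(\dim G,\dim V)$. The case $\nu=0$ is clear. Otherwise, apply Lemma 4 to orthonormal families of size $\nu$ in $V$ and in $G$. The matrix in that lemma is a contraction. On the event of the lemma, at most $\delta_k\nu$ of its singular values are therefore below $e^{-k^\gamma}$. Thus $G$ has a subspace $H$ of dimension at least $(1-\delta_k)\nu$ on which $\|Px\|\ge e^{-k^\gamma}\|x\|$.

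Let $v=x+y$ with $x\in H$ and $y\in G^\perp$. Then $e^{-k^\gamma}\|x\|\le\|Pv\|+\|y\|$, and so $\|v\|\le2e^{k^\gamma}(\|Pv\|+\|y\|)$. Hence

$$\|Pv\|^2+\|P_{G^\perp}v\|^2\ge\beta_k\|v\|^2\qquad\text{on }H\oplus G^\perp.$$

The min-max principle gives $\dim G'\le\dim G-\dim H$. □
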